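\documentclass[conference,compsoc]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{url,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Sspace}{\mathcal{S}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\head}[1]{\par\vspace{1ex}\noindent{\bf #1.}}

\title{Adversarial Composition for PAC Privacy via Restarting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private prediction service answers many adaptively chosen queries about one secret. Zhu, Sridhar and Devadas showed that if each answer's noise is calibrated to a running belief about the secret, then the total mutual information (MI) leaked is at most the sum of the per-query budgets. Their proof first identifies the belief with the posterior after every adaptive history, and then bounds each term of a chain-rule expansion.

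We give a proof that examines only the first release. If that release is sampled before the secret, what remains of the algorithm is the same algorithm with a new prior and one query fewer, and induction finishes the argument. No posterior lemma is needed. The proof covers every secret space, calibration function and randomized adversary allowed by the original theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

A model trained on sensitive records can disclose them through its predictions. Probably approximately correct (PAC) privacy~\cite{xiao2023pac} controls this risk by treating the training set as a random secret $S$ and adding enough noise to keep the MI between $S$ and the output below a budget. The noise depends on the distribution of $S$, so predictions that are stable under that distribution are cheap to release.

This dependence makes \emph{composition} delicate. Each answer changes what a user believes about $S$, and noise that suffices under the prior may fail under the new belief. Zhu, Sridhar and Devadas~\cite{zhu2026} overcome this by having the curator update a belief after each answer and calibrate the next answer to it. Their main theorem~\cite[Theorem~3.3]{zhu2026} states that $T$ releases with budgets $b_1,\ldots,b_T$ leak at most $b_1+\cdots+b_T$, however the queries are chosen.

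Their proof has two stages. An induction on time shows that the curator's belief is the conditional law of $S$ given the whole history; this requires factoring the likelihood of each query and answer and cancelling the adversary's contribution. The MI is then expanded into $2T$ conditional terms. Half of them vanish, and the others are rewritten, using the first stage, until the calibration guarantee applies.

\head{Our Contributions}
We replace both stages with one observation: \emph{after its first answer, the algorithm restarts}. It therefore suffices to analyze the first step. At that step the query is independent of the secret and the belief is the prior by initialization, so the calibration guarantee applies as it stands. The only calculation left is the normalization of one belief update. We never compute a posterior given an adaptive history or a likelihood for the adversary's queries, and the later strategies are passed unexamined to the induction hypothesis.

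The theorem and the algorithm are those of~\cite{zhu2026}, and our two tools, Bayes' rule for a single observation and the two-term chain rule, are classical. Our contribution is the shorter proof.

\head{Paper Organization}
Section~\ref{sec:background} recalls noise calibration and the chain rule. Section~\ref{sec:composition} states the theorem and proves it in full. Section~\ref{sec:extensions}, on which the main proof does not depend, applies the same argument to variants of the algorithm. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

\subsection{PAC Privacy}

Let $S$ take values in a measurable space $\Sspace$. A bound on the MI between $S$ and an output limits how much any attack on $S$ can improve on its prior success rate~\cite{xiao2023pac}. For a single release, such a bound is enforced by the following object.

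\begin{definition}[Noise Calibration Function~\cite{zhu2026}]\label{def:noise}
A \emph{noise calibration function} assigns to each distribution $P$ on $\Sspace$, map $M:\Sspace\to\Real^d$ and budget $b>0$ a covariance matrix $\Sigma(P,M,b)$ such that
\[
I(S;M(S)+Z)\le b
\]
when $S\sim P$ and $Z\sim\Normal(0,\Sigma(P,M,b))$ are independent.
\end{definition}

The composition theorem takes such a function as given. The usual choice~\cite{xiao2023pac,sridhar2025} is
\begin{equation}\label{eq:standard}
\Sigma(P,M,b)=\frac{\operatorname{tr}V^{1/2}}{2b}\,V^{1/2},
\qquad V=\operatorname{Var}_P(M(S)).
\end{equation}

\subsection{Mutual Information}

We use two textbook properties of MI~\cite{cover2006}. One is that discarding part of an observation cannot increase it. The other is the identity $I(S;X,Y)=I(S;X)+I(S;Y\mid X)$, in the following form.

\begin{fact}[Chain Rule]\label{fact:chain}
Suppose that, given $X=x$, the pair $(S,Y)$ has law $J_x$. If $I(S;Y)\le c$ under every $J_x$, then
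\[
I(S;X,Y)\le I(S;X)+c.
\]
\end{fact}

This form holds on arbitrary measurable spaces. For finite-valued $S$ and $Y$, write each MI as a difference of entropies of $S$. In general, $I(S;X,Y)$ is the supremum of its values over finite quantizations of $S$ and $Y$~\cite{pinsker1964}, and quantizing increases neither $I(S;X)$ nor the MI under $J_x$.

\section{Adversarial Composition}\label{sec:composition}

\subsection{Setting}

We work in the model of~\cite{zhu2026}. A curator draws $S\sim P_S$ once. At step $t$, an adversary submits a query $M_t:\Sspace\to\Real^{d_t}$ and receives an answer $R_t$. The history is $H_t=(M_i,R_i)_{i\le t}$. Given $S$ and $H_{t-1}$, the query $M_t$ has a law $F_t(H_{t-1})$ that does not involve $S$; this is the assumption $M_t\perp S\mid H_{t-1}$ of~\cite{zhu2026}. The strategies $F_t$ are otherwise arbitrary, and the curator need not know them. As usual, the strategies, the calibration function and the evaluation $(M,s)\mapsto M(s)$ are taken to be measurable.

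\subsection{Posterior-Aware Composition}

Algorithm~\ref{alg:main} restates the mechanism of~\cite{zhu2026}. Every draw uses fresh randomness. Written out, line~\ref{line:update} reweights the belief by
\[
\exp\!\big(-\tfrac12(R_t-M_t(s))^\top\Sigma_t^{-1}(R_t-M_t(s))\big).
\]
As in~\cite{zhu2026}, this presupposes that $\Sigma_t$ is invertible. Proposition~\ref{prop:singular} covers the singular case.

\begin{algorithm}[t]
\caption{Posterior-Aware Composition~\cite{zhu2026}}\label{alg:main}
\begin{algorithmic}[1]
\Require prior $P_S$, budgets $(b_t)_{t\le T}$, strategies $(F_t)_{t\le T}$
\State draw $S\sim P_S$; set $P_0\gets P_S$ and $H_0\gets\emptyset$
\For{$t=1,\ldots,T$}
  \State draw $M_t\sim F_t(H_{t-1})$
  \State $\Sigma_t\gets\Sigma(P_{t-1},M_t,b_t)$
  \State $k_t(\cdot\mid s)\gets$ density of $\Normal(M_t(s),\Sigma_t)$
  \State draw $R_t\sim k_t(\cdot\mid S)$; set $H_t\gets(H_{t-1},M_t,R_t)$
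  \State $P_t(ds)\propto k_t(R_t\mid s)\,P_{t-1}(ds)$\label{line:update}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Adversarial Composition~\cite{zhu2026}]\label{thm:main}
For every noise calibration function, prior, horizon $T$, sequence of budgets and adversary, Algorithm~\ref{alg:main} satisfies
\[
I(S;R_1,\ldots,R_T)\le I(S;H_T)\le b_1+\cdots+b_T.
\]
\end{theorem}

\begin{proof}
The first inequality discards the queries. We prove the second by induction on $T$, for all priors, budgets and adversaries at once. The case $T=0$ is trivial. For $T\ge1$, the query $M_1$ is independent of $S$, so by Fact~\ref{fact:chain} we may assume it is fixed. Definition~\ref{def:noise} then gives $I(S;R_1)\le b_1$.

Let $P_1^r$ be the belief computed in line~\ref{line:update} when $R_1=r$, and let $q(r)=\int k_1(r\mid s)\,P_S(ds)$ be its normalizing constant. By the definition of $P_1^r$,
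\begin{equation}\label{eq:swap}
P_S(ds)\;k_1(r\mid s)\,dr\;=\;q(r)\,dr\;P_1^r(ds).
\end{equation}
So, without changing the law of the run, we may draw $R_1\sim q$ first and $S\sim P_1^{R_1}$ second.

Once $R_1=r$ has been drawn, what remains is to draw $S\sim P_1^r$ and answer $T-1$ queries, starting from the belief $P_1^r$. This is Algorithm~\ref{alg:main} with prior $P_1^r$, budgets $b_2,\ldots,b_T$ and strategies $h\mapsto F_t(M_1,r,h)$, $t\ge2$. By induction, its history has MI at most $b_2+\cdots+b_T$ with $S$, for every $r$. Fact~\ref{fact:chain} with $X=R_1$ now gives
\[
I(S;H_T)\le b_1+(b_2+\cdots+b_T).\qedhere
\]
\end{proof}

\begin{remark}[Why the First Step]
To bound the \emph{last} release, or a general $t$-th release, one must know the law of $S$ after many adaptive exchanges. Supplying that law is the purpose of the posterior lemma~\cite[Lemma~3.2]{zhu2026}. For the \emph{first} release, the law of $S$ is an input to the algorithm. Since the theorem is already asserted for all priors, it serves as its own induction hypothesis, and no second invariant is required. Bayes' rule is still used, in \eqref{eq:swap}, but only for one fixed channel.
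\end{remark}

\section{Extensions}\label{sec:extensions}

The proof uses only two properties of a release: it respects its budget under the current belief, and its update satisfies \eqref{eq:swap}. Later work runs the mechanism with other channels and adaptive budgets~\cite{ertan2026} and with singular noise~\cite{mirzadeh2026}. We record that restarting handles variants of both kinds.

\begin{proposition}[Other Channels and Online Budgets]\label{prop:general}
In Algorithm~\ref{alg:main}, let the budget $b_t\ge0$ and the channel $k_t$ be chosen as measurable functions of $(H_{t-1},M_t)$, where $k_t(\cdot\mid s)$ is a probability density with respect to a $\sigma$-finite measure $\lambda_t$. Suppose that, on every history, $k_t$ has MI at most $b_t$ under input $P_{t-1}$, and $\sum_t b_t\le B$. Then $I(S;H_T)\le B$.
\end{proposition}

\begin{proof}
Repeat the induction, now also over all such rules and all $B$, with $\lambda_1(dr)$ in place of $dr$. Once $M_1$ is fixed, $b_1$ is a constant and the restarted run has total budget $B-b_1$. The event $q(R_1)\in\{0,\infty\}$ has probability zero; on it, leave the belief unchanged.
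\end{proof}

Singular noise is the normal case for one-hot predictions: their coordinates sum to one, so the matrix \eqref{eq:standard} has a kernel~\cite{mirzadeh2026}. Write $\Sigma_t^+$ for the pseudoinverse.

\begin{proposition}[Singular Noise]\label{prop:singular}
Theorem~\ref{thm:main} holds for calibration functions with singular values of $\Sigma_t$ allowed, if $R_t\sim\Normal(M_t(S),\Sigma_t)$ and line~\ref{line:update} uses the weight
\begin{equation}\label{eq:weight}
\mathbf 1_{z\in\im\Sigma_t}\exp\!\big(-\tfrac12 z^\top\Sigma_t^+z\big),
\qquad z=R_t-M_t(s).
\end{equation}
For the calibration \eqref{eq:standard}, the indicator can be omitted.
\end{proposition}

\begin{proof}
Only \eqref{eq:swap} needs checking, for a suitable base measure. The details are in Appendix~\ref{app:singular}.
\end{proof}

\section{Related Work}\label{sec:related}

\head{Composition in PAC Privacy}
Xiao and Devadas~\cite{xiao2023pac} prove linear composition for queries fixed in advance. For adaptive queries to a persistent secret, Xiao's thesis gives a bound that needs worst-case noise to avoid quadratic growth; see~\cite[Appendix~A]{zhu2026}. The closest work to ours is~\cite{zhu2026}, whose Appendix~B contains the two-stage proof described in Section~\ref{sec:intro}. Ertan et al.~\cite{ertan2026} apply that result and the chain rule to fine-tuning. Mirzadehsarcheshmeh and Khandani~\cite{mirzadeh2026} restate its lemma and theorem and apply them to text generation. The pseudoinverse update for one-hot outputs appears in their paper.

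\head{Sequential Information Gain}
The additivity of expected information over successive experiments goes back to Lindley~\cite{lindley1956}. Foster et al.~\cite[Theorem~1]{foster2021} show that the MI of a history generated by an adaptive design is the expected sum of the one-step gains. Erdemir et al.~\cite{erdemir2022} expand privacy leakage by the chain rule and express each term through a belief state. Both define the one-step quantities using the true posterior, so deriving Theorem~\ref{thm:main} from these formulas still calls for the posterior lemma.

\head{Recursion and Sampling Order}
Treating the updated belief as the prior of a shorter problem is the idea behind dynamic programming for Bayesian experiments~\cite{huan2016}, and a related recursion appears in Bloedel and Zhong's theory of information costs~\cite{bloedel2021}. Exchanging the order in which two variables are sampled is a standard step in game-playing proofs~\cite{bellare2006}. We borrow both ideas. We are not aware of an earlier proof of Theorem~\ref{thm:main} that proceeds in this way.

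\section{Conclusion}\label{sec:conclusion}

Posterior-aware composition is linear because the algorithm, given its first answer, is another instance of itself. To establish the guarantee for a new release mechanism, it is therefore enough to check one step: the budget and the identity \eqref{eq:swap}. Our argument needs that identity to be exact, and it leaves open how to account for the approximate beliefs that very large secret spaces would require.

\begin{thebibliography}{99}

\bibitem{xiao2023pac}
H.~Xiao and S.~Devadas, ``PAC privacy: Automatic privacy measurement and control of data processing,'' in \emph{CRYPTO}, 2023.

\bibitem{zhu2026}
X.~Zhu, M.~Sridhar, and S.~Devadas, ``Private prediction via PAC privacy,'' arXiv:2601.14033, 2026.

\bibitem{sridhar2025}
M.~Sridhar, H.~Xiao, and S.~Devadas, ``PAC-private algorithms,'' in \emph{IEEE Symposium on Security and Privacy}, 2025.

\bibitem{cover2006}
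T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{pinsker1964}
M.~S. Pinsker, \emph{Information and Information Stability of Random Variables and Processes}. Holden-Day, 1964.

\bibitem{ertan2026}
M.~B. Ertan, X.~Zhu, P.~H. Nguyen, M.~van Dijk, and S.~Devadas, ``PACZero: PAC-private fine-tuning of language models via sign quantization,'' arXiv:2605.06505, 2026.

\bibitem{mirzadeh2026}
M.~Mirzadehsarcheshmeh and A.~K. Khandani, ``PAC-private autoregressive generation: Calibrating noise to ensemble disagreement,'' arXiv:2609.05676, 2026.

\bibitem{lindley1956}
D.~V. Lindley, ``On a measure of the information provided by an experiment,'' \emph{Annals of Mathematical Statistics}, vol.~27, no.~4, pp.~986--1005, 1956.

\bibitem{foster2021}
A.~Foster, D.~R. Ivanova, I.~Malik, and T.~Rainforth, ``Deep adaptive design: Amortizing sequential Bayesian experimental design,'' in \emph{ICML}, 2021.

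\bibitem{erdemir2022}
E.~Erdemir, P.~L. Dragotti, and D.~G\"und\"uz, ``Active privacy-utility trade-off against inference in time-series data sharing,'' arXiv:2202.05833, 2022.

\bibitem{huan2016}
X.~Huan and Y.~M. Marzouk, ``Sequential Bayesian optimal experimental design via approximate dynamic programming,'' arXiv:1604.08320, 2016.

\bibitem{bloedel2021}
A.~W. Bloedel and W.~Zhong, ``The cost of optimally acquired information,'' working paper, 2021.

\bibitem{bellare2006}
M.~Bellare and P.~Rogaway, ``The security of triple encryption and a framework for code-based game-playing proofs,'' in \emph{EUROCRYPT}, 2006.

\end{thebibliography}

\appendices
\section{Proof of Proposition~\ref{prop:singular}}\label{app:singular}

\begin{proof}
Fix $M_1$, let $\Pi$ be the orthogonal projection onto $\ker\Sigma_1$, and put $W=\Pi M_1(S)$. The noise lies in $\im\Sigma_1$, so $W=\Pi R_1$ almost surely. Hence $I(W;W)\le I(S;R_1)\le b_1<\infty$.

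It follows that the law of $W$ is concentrated on its countable set $A$ of atoms. Otherwise the set $\{(w,w):w\notin A\}$ would have positive mass under the law of $(W,W)$ and zero mass under the product of its marginals, making $I(W;W)$ infinite.

Let $\lambda$ be the product of counting measure on $A\subseteq\ker\Sigma_1$ and Lebesgue measure on $\im\Sigma_1$, the latter being a unit point mass if $\Sigma_1=0$. For $P_S$-almost every $s$, the law $\Normal(M_1(s),\Sigma_1)$ has a $\lambda$-density equal to \eqref{eq:weight} times a constant that does not depend on $s$. Thus \eqref{eq:swap} holds with $\lambda(dr)$ in place of $dr$. On the null event $q(R_1)=0$, leave the belief unchanged. The rest of the induction is as before.

Under \eqref{eq:standard} we have $\ker\Sigma_1=\ker V$, so $W$ is almost surely constant. The indicator in \eqref{eq:weight} then almost surely equals one for $P_S$-almost every $s$. The same applies to each restarted run.
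\end{proof}

\end{document}
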